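# Combining Parametric and Nonparametric Models with Minimax Error Compounding in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based off-policy evaluation in deterministic Lipschitz environments. The return error bound of Gottesman et al. (2019) adds up the one-step errors along a trajectory. We show that the errors of a simulator that respects the observed transitions compound more slowly, and we determine the optimal rate. For batches with a given small covering radius, we find the exact minimax return error for every norm and every accuracy of the parametric model. In Euclidean space, nonparametric errors add in $\ell_2$ rather than $\ell_1$. For random batches in dimension $d\ge2$ they add in $\ell_{2d/(d-1)}$, and this exponent is also optimal. Both rates are attained without a planner, by projecting each parametric prediction onto the set that the data allow.

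## 1 Introduction

Off-policy evaluation (OPE) asks for the value of an *evaluation policy*, given a batch of transitions generated by some other *behavior policy*. Model-based methods answer by simulation. The simulator may be a parametric model of the dynamics, or it may stitch together observed transitions, replaying at each step the one that starts nearest to the current state (Fonteneau et al., 2013).

Gottesman et al. (2019) combine the two in a mixture of experts (MoE). They bound the return error by a weighted sum of one-step errors, let a planner choose experts to minimize the bound, and deduce consistency. Suppose the dynamics and reward have Lipschitz constants $L$ and $L_r$, and every state is within distance $h$ of the data. When the parametric model does not help, their Theorem 1 gives

$$|g_T-\hat g_T|\le L_rh\sum_{t=0}^T\gamma^t\Lambda_1(t),\qquad\text{where }\ \Lambda_k(t):=\Big(\sum_{j=0}^tL^{kj}\Big)^{1/k}.\tag{1}$$

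Our starting point is that the most useful observation lies *between* the simulated state and the true state. The simulator cannot tell which observation this is, but it can respect all of them at once. The error added in a step is then only the extra length of a detour through that observation. This lets us replace $\Lambda_1$ by $\Lambda_2$ for arbitrary batches and by $\Lambda_{2d/(d-1)}$ for random ones, with matching lower bounds (Table 1).

**Table 1.** Guaranteed return error for the Euclidean norm, $d\ge2$ and $L=L_r=\gamma=1$. Optimality refers to the range in which the bounds are below the trivial order $T$.

| Batch | Bound (1) | This paper | Optimality |
|---|---|---|---|
| Covering radius $h$ | $h\sum_{t\le T}(t+1)$ | $h\sum_{t\le T}\sqrt{t+1}$ | exact for small $h$, otherwise up to constants |
| $n$ random transitions | $T^2(\frac{\log n}{n})^{1/d}$ | $T^{\frac32-\frac1{2d}}(\frac{\log n}{n})^{1/d}$ | up to constants |

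In this setting, the number of random transitions needed to estimate the average reward to a fixed accuracy falls from $T^d$ to $T^{(d-1)/2}$, up to logarithms. The gain requires a different simulator. Section 5.1 gives a domain in which the original MoE has error of order $T^2n^{-1/d}$ with any planner.

## 2 Background and Notation

The state space $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and has diameter $D$ in a norm $\|\cdot\|$. The action set $\mathcal A$ is finite and $\gamma\in(0,1]$. For each action $a$, the transition function $f(\cdot,a):\mathcal X\to\mathcal X$ is $L$-Lipschitz and the reward $r(\cdot,a)$ is $L_r$-Lipschitz, with $L,L_r>0$. We call $(f,r)$ an MDP. The return is $g_T=\sum_{t=0}^T\gamma^tr(x_t,a_t)$, and $v^{\pi_e}$ is its mean under the evaluation policy.

The batch consists of finitely many transitions $(z_i,a^i,r^i,z_i')$, with $r^i=r(z_i,a^i)$ and $z'_i=f(z_i,a^i)$. We write $Z_a=\{z_i:a^i=a\}$ and assume each $Z_a$ is nonempty. The *covering radius* and the *detour* are

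$$\mathrm{rad}=\max_{a,\;x\in\mathcal X}\operatorname{dist}(x,Z_a),\qquad \Delta_a(x,y)=\min_{z\in Z_a}\big(\|x-z\|+\|z-y\|\big).$$

The parametric model $(\bar f,\bar r)$ is any pair of measurable maps into $\mathcal X$ and $\mathbb R$. It may have been fitted to the batch.

The norm enters through

$$\Psi(b,h)=\max_{\|u\|\le b,\ \|v\|\le h}\tfrac12\big(\|u+v\|+\|u-v\|\big).$$

Here $\Psi(1,\cdot)-1$ is the modulus of smoothness (Lindenstrauss, 1963). The function $\Psi$ is continuous and nondecreasing, and $\max(b,h)\le\Psi(b,h)\le b+h$. By convexity, the maximum is attained with $\|u\|=b$.

For the $\ell_q$ norm with $1\le q\le2$ and $d\ge2$,

$$\Psi(b,h)=(b^q+h^q)^{1/q}.\tag{2}$$

The upper bound follows from Jensen's inequality and the scalar inequality $|\alpha+\beta|^q+|\alpha-\beta|^q\le2(|\alpha|^q+|\beta|^q)$. Vectors with disjoint supports give equality.

Like Theorem 1 of Gottesman et al. (2019), our return bounds compare trajectories that share an initial state and an action sequence. Section 4.4 treats actions drawn from a state-dependent policy.

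## 3 Related Work

One line of work propagates one-step errors by the triangle inequality. This underlies the bounds for stitching (Fonteneau et al., 2010, 2013), for Lipschitz models (Asadi et al., 2018) and for the MoE, and it remains the bound used in recent analyses of learned models (Li et al., 2026; Timor et al., 2026). Lobel and Parr (2024) give the tight simulation lemma for errors in total variation, which do not measure small displacements of a deterministic state. Giegrich et al. (2023) prove consistency of nearest-neighbor resampling in stochastic environments. We ask instead for the smallest error that any use of the batch can achieve.

Another line considers all models compatible with the data (Milanese and Novara, 2004; Tang et al., 2020). Closest to us, Fonteneau et al. (2012) study the worst compatible return for a given batch. They prove that computing it is NP-hard and give two-stage relaxations that improve on the additive bound. The constraints (3) below appear in their optimization problem. Our contribution is to find the law by which errors compound under these constraints and to prove it optimal.

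We also use ideas from outside reinforcement learning. Midpoint estimators and indistinguishable pairs come from optimal recovery (Micchelli and Rivlin, 1977), and our lower bounds use the cone envelopes of McShane (1934). Approximate midpoints are a standard tool for Lipschitz maps (Benyamini and Lindenstrauss, 2000). Thin neighborhoods of segments are used to find short paths in random geometric graphs (Díaz et al., 2016). The expert in Section 4.2 adapts dual quantization (Pagès and Wilbertz, 2010), and its square-root error growth has a known counterpart for upwind schemes (Delarue and Lagoutière, 2011).

## 4 Method

Given a state and an action, the batch confines the next state and the reward to

$$\begin{aligned}\mathcal K(x,a)&=\{y\in\mathcal X:\ \|y-z_i'\|\le L\|x-z_i\|\text{ whenever }a^i=a\},\\ \mathcal I(x,a)&=\{u\in\mathbb R:\ |u-r^i|\le L_r\|x-z_i\|\text{ whenever }a^i=a\}.\end{aligned}\tag{3}$$

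Both sets are compact and convex, and they contain the true values.

> **Algorithm 1: Projected simulator**
>
> From each of $N_s$ initial states $\hat x_0$, for $t=0,\dots,T$:
> 1. Draw $a_t\sim\pi_e(\cdot\mid\hat x_t)$, or take the prescribed action.
> 2. Let $\hat x_{t+1}$ be a point of $\mathcal K(\hat x_t,a_t)$ nearest to $\bar f(\hat x_t,a_t)$.
> 3. Let $\hat r_t$ be the point of $\mathcal I(\hat x_t,a_t)$ nearest to $\bar r(\hat x_t,a_t)$.
>
> Return the average $\hat v$ of the simulated returns $\hat g_T=\sum_t\gamma^t\hat r_t$.

Each step is a convex program in $d$ variables. If $L$ is unknown, one can instead minimize $\max_{i:a^i=a}\|y-z_i'\|/\|x-z_i\|$ over $y\in\mathcal X$, replaying the observation when $x\in Z_a$. The minimizer lies in $\mathcal K(x,a)$ because $f(x,a)$ is a competitor. The same applies to rewards, so every bound below that does not involve the parametric error also holds for this variant.

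### 4.1 The minimax return error bound

We first bound a single step. Let $\delta_t=\|x_t-\hat x_t\|$ and $\Delta_t=\Delta_{a_t}(x_t,\hat x_t)$. Let $\varepsilon(t)$ and $\varepsilon_r(t)$ be the true errors of $\bar f$ and $\bar r$ at $(\hat x_t,a_t)$.

**Lemma 1.** *The projected simulator satisfies*

$$\delta_{t+1}\le\min\{L\delta_t+2\varepsilon(t),\ L\Delta_t\},\qquad |r(x_t,a_t)-\hat r_t|\le\min\{L_r\delta_t+\varepsilon_r(t),\ L_r\Delta_t\}.$$

*Moreover, $\Delta_t\le2\Psi(\delta_t/2,h_t)$, where $h_t\le\mathrm{rad}$ is the distance from $(x_t+\hat x_t)/2$ to $Z_{a_t}$.*

*Proof.* For every observation with action $a_t$,

$$\delta_{t+1}\le\|f(x_t,a_t)-z_i'\|+\|z_i'-\hat x_{t+1}\|\le L\big(\|x_t-z_i\|+\|z_i-\hat x_t\|\big).$$

Since $f(\hat x_t,a_t)\in\mathcal K(\hat x_t,a_t)$, the point $\hat x_{t+1}$ is within $\varepsilon(t)$ of $\bar f(\hat x_t,a_t)$, and hence within $2\varepsilon(t)$ of $f(\hat x_t,a_t)$. This proves the first inequality. The second follows in the same way, using that projection onto an interval does not increase the distance to any of its points.

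For the last claim, apply the definition of $\Psi$ with $u=(x_t-\hat x_t)/2$ and with $v$ the vector from the midpoint to its nearest neighbor in $Z_{a_t}$. ∎

Next we turn to the whole trajectory. Fix $h>0$ and $\varepsilon,\varepsilon_r\in[0,\infty]$. An *instance* consists of an MDP, a batch, a parametric model, an initial state and an action sequence. It is *admissible* if

$$\mathrm{rad}\le h,\qquad\sup\|f-\bar f\|\le\varepsilon,\qquad\sup|r-\bar r|\le\varepsilon_r.$$

An estimator, possibly randomized, sees everything except the MDP. Define

$$b_0=0,\qquad b_{t+1}=\min\{Lb_t+\varepsilon,\ L\Psi(b_t,h)\},\tag{4}$$

$$B=\sum_{t=0}^T\gamma^t\min\{L_rb_t+\varepsilon_r,\ L_r\Psi(b_t,h)\}.\tag{5}$$

**Theorem 1.** *For every norm,*

$$\inf_{\text{estimators}}\ \sup_{\text{admissible instances}}\mathbb E|g_T-\hat g_T|\le B,$$

*with equality whenever $h\le h_0$, where $h_0>0$ depends only on $\mathcal X$, the norm, $L$ and $T$. The projected simulator, which uses none of $h,\varepsilon,\varepsilon_r$, has error at most $2B$.*

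*Proof.* Lemma 1 and induction give $\delta_t\le2b_t$. Summing the reward errors gives $2B$.

Now take two admissible instances that differ only in their MDPs. The transitions and rewards of the second lie in the sets (3), and are within $2\varepsilon$ and $2\varepsilon_r$ of those of the first. The same induction shows that the two returns differ by at most $2B$. Hence the midpoint between the infimum and the supremum of all compatible returns has error at most $B$.

The lower bound is proved in Appendix A. ∎

Replacing $\Psi(b,h)$ by $b+h$ in (4) and (5) gives the bound of Gottesman et al. (2019) for these instances, with the better expert used at each step. So $B$ never exceeds that bound. For the $\ell_q$ norms in (2) and $\varepsilon=\varepsilon_r=\infty$,

$$B=L_rh\sum_{t=0}^T\gamma^t\Lambda_q(t).$$

Thus (1) is the exact answer for the $\ell_1$ norm, but not for the Euclidean norm with which it was introduced.

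### 4.2 Attaining the exact constant with a mixture

In the Euclidean case, an explicit MoE attains $B$ once the nearest neighbor is replaced by a weighted average.

**Proposition 1.** *Let the norm be Euclidean, $d\ge2$ and $\mathrm{rad}\le h$. For every $\hat x\in\mathcal X$ and action $a$, there is a probability vector $\lambda$ on the observations with action $a$ such that*

$$\sum_i\lambda_i\|x-z_i\|^2\le\|x-\hat x\|^2+h^2\qquad\text{for all }x\in\mathcal X.\tag{6}$$

*Let the nonparametric expert predict $\sum_i\lambda_iz_i'$ and $\sum_i\lambda_ir^i$. Use the parametric expert when the first term attains the minimum in (4), or in (5) for rewards, and use the nonparametric expert otherwise. This MoE has error at most $B$ on every admissible instance.*

*Proof.* The function $\sum_i\lambda_i\|x-z_i\|^2-\|x-\hat x\|^2$ is affine in $x$ and in $\lambda$. For each $x$, its minimum over $\lambda$ is at most $h^2$. The minimax theorem gives (6).

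If $\delta_t\le b_t$, then

$$\Big\|f(x_t,a_t)-\sum_i\lambda_iz_i'\Big\|\le L\sum_i\lambda_i\|x_t-z_i\|\le L\sqrt{b_t^2+h^2},$$

while a parametric step has error at most $Lb_t+\varepsilon$. Hence $\delta_{t+1}\le b_{t+1}$. Rewards are bounded in the same way. ∎

The sequence $b_t$ is nondecreasing, and $\sqrt{b^2+h^2}-b$ decreases in $b$. The choice of transition expert therefore changes at most once, from parametric to nonparametric. The change can occur even when $\varepsilon<Lh$, that is, when the parametric model has the better one-step guarantee. Appendix D extends the nonparametric expert to stochastic transitions.

### 4.3 Faster rates for random batches

A grid leaves long empty corridors of width comparable to $h$. In a random batch, longer empty corridors must be thinner, so detours become cheaper as the state error grows.

**Assumption 1** (Smoothness of the norm). There are $q\in[1,2]$ and $K\ge1$ such that $\Psi(b,h)\le b+Kh^qb^{1-q}$ for all $b,h>0$.

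Every norm satisfies this with $q=1$. By (2), the $\ell_q$ norm satisfies it with exponent $q$.

**Assumption 2** (Coverage). There is $\mu>0$ such that $\mathbb P(Z_a\cap S=\emptyset)\le2e^{-\mu n\operatorname{vol}(S)}$ for every action $a$ and Borel set $S\subset\mathcal X$.

This holds for $n$ independent episodes whose time-averaged state-action law has density at least $\mu$. The behavior policy may be unknown, and transitions within an episode may be dependent. The factor 2 allows conditioning on every action being observed, when that event has probability at least $1/2$.

For $d\ge2$, put

$$p=\frac{qd}{d-1},\qquad H=\sum_{j=0}^T\min(L,1/L)^j\le T+1,\qquad W_k(s)=L_r\sum_{t=0}^T\gamma^t\min\{1,s\Lambda_k(t)\}.$$

**Theorem 2.** *Let $d,n\ge2$ and suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\mathcal X$, the norm, $q,K,\mu$ and $|\mathcal A|$, such that the projected simulator satisfies the following with any parametric model.*

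*(i) With probability at least $1-1/n$, the sets $Z_a$ are such that, simultaneously for all MDPs, initial states, action sequences and horizons,*

$$\Delta_t\le C(\log n/n)^{1/d}\Lambda_p(t)\qquad\text{and}\qquad|g_T-\hat g_T|\le C\,W_p\big((\log n/n)^{1/d}\big).$$

*(ii) For a fixed MDP, initial state and action sequence,*

$$\mathbb E|g_T-\hat g_T|\le C\,W_p\big((\log(2H)/n)^{1/d}\big).$$

*Proof.* See Appendix B. ∎

The next theorem shows that these rates are optimal. It also removes the restriction $h\le h_0$ of Theorem 1 for $\ell_q$ norms, at the cost of a constant.

**Theorem 3.** *Let $\mathcal X=[-1,1]^d$, $d\ge2$, with the $\ell_q$ norm for some $q\in[1,2]$. Take one action and $\bar f=0$, $\bar r=0$. There is an absolute constant $c>0$ such that the following hold for all $L,L_r,\gamma$ and $T$.*

*(i) For $n$ independent uniform starting states $z_i$, with probability tending to one as $n\to\infty$, there are two MDPs that produce the same batch and whose returns from some common initial state differ by at least $c\,W_p((\log n/n)^{1/d})$.*

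*(ii) For the same sampling scheme and $x_0=0$, every estimator has $\sup_{f,r}\mathbb E|g_T-\hat g_T|\ge c\,W_p(n^{-1/d})$.*

*(iii) For every $h>0$, every estimator has expected error at least $c\,W_q(h)$ on some instance with $\mathrm{rad}\le h$.*

The proof is in Section 5.2. Theorem 2(i) is therefore sharp up to constants in all of $n,T,L$ and $\gamma$. Theorem 2(ii) is sharp up to the factor $(\log 2H)^{1/d}$, which does not depend on $n$.

### 4.4 Consistency of the projected simulator

Under a state-dependent policy, the true and simulated trajectories may choose different actions. To account for this, let

$$\omega(x,\beta)=\sup_{y\in\mathcal X,\ \|y-x\|\le\beta}\mathrm{TV}\big(\pi_e(\cdot\mid x),\pi_e(\cdot\mid y)\big),\qquad R_{\max}=\max|r|+L_rD.$$

**Theorem 4.** *Let the $N_s$ initial states be independent draws from the initial distribution, possibly taken from the batch. Let $G$ be an event determined by the batch on which $\Delta_t\le\beta_t$ for all initial states, action sequences and $t\le T$, where the $\beta_t$ are constants. Then*

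$$\mathbb E\big[\mathbf 1_G|\hat v-v^{\pi_e}|\big]\le\sum_{t=0}^T\gamma^t\Big(L_r\beta_t+2R_{\max}\sum_{j=0}^t\mathbb E_{\pi_e}\,\omega(x_j,\beta_j)+\frac{R_{\max}}{\sqrt{N_s}}\Big).$$

*In particular, $\hat v$ is consistent if $\mathrm{rad}\to0$ in probability, $N_s\to\infty$, and $\pi_e$ is almost surely continuous at the states it visits.*

*Proof.* Pair each simulated trajectory with a true one from the same initial state. Couple their actions maximally until they first disagree. On $G$, if they agree before time $j$, then $\delta_j\le\Delta_j\le\beta_j$. So the probability that $G$ holds and the first disagreement occurs at time $j$ is at most $\mathbb E_{\pi_e}\omega(x_j,\beta_j)$.

If the actions agree through time $t$, the reward error is at most $L_r\beta_t$. Otherwise it is at most $2R_{\max}$, by (3). The true trajectories are i.i.d., so their average return contributes the last term.

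For consistency, choose $h_n\to0$ with $\mathbb P(\mathrm{rad}\le h_n)\to1$. By Lemma 1 we may take $\beta_t=2h_n\Lambda_1(t)$, and dominated convergence applies. ∎

Theorem 2(i) supplies the smaller values $\beta_t=C(\log n/n)^{1/d}\Lambda_p(t)$. Unlike Theorem 2 of Gottesman et al. (2019), this result needs no condition on the parametric model, on a neighborhood radius or on planning error. Our continuity condition covers action disagreement, which their proof does not address.

## 5 Demonstrations in Synthetic Domains

Both domains in this section are analyzed exactly. We write $\mathbf e$ for the first coordinate vector and $z=(z_{(1)},z_\perp)$.

### 5.1 Motivating example for projection

Take $\mathcal X=[-1,1]^d$ with the Euclidean norm, one action and $n$ uniform samples. Let $\eta=n^{-1/d}\le1/3$. The map $f$ adds $\eta\mathbf e$ to the state and clips to $\mathcal X$, and $r(x)=x_{(1)}$. Let $x_0=0$, $\gamma=1$ and $T\le1/\eta$, so that $g_T=\eta T(T+1)/2$. The parametric model is identically zero.

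With probability bounded below independently of $n$, there is a sample $z$ within $\eta$ of the origin and no other sample within $3\eta$ of it. Then $z$ is the nearest neighbor of both $0$ and $f(z)$. Any mixture of the nearest-neighbor and parametric experts stays in $\{0,f(z)\}$ and collects at most $\eta$ per step. Its error is at least $\eta(T+1)(T/2-1)$.

By Theorem 2(ii), the projected simulator has expected error $O\big(\eta T^{3/2-1/(2d)}(\log T)^{1/d}\big)$ on the same domain.

### 5.2 A domain with a thin hole

We work in the setting of Theorem 3. For $0<Y\le1$ and $S\ge1$, let $\eta=Y/S$ and $\ell=Y-\eta$. Define

$$\varphi^-(z)=\|z\|,\qquad\varphi^+(z)=\max\{\|z\|,\ Y-\|z-\ell\mathbf e\|\},$$

$$f^\pm=\min\{1,L\varphi^\pm\}\,\mathbf e,\qquad r^\pm=L_r\varphi^\pm.$$

These two MDPs agree outside the hole $E=\{z:\|z\|+\|z-\ell\mathbf e\|<Y\}$. From the origin, the minus trajectory stays put and earns nothing. Along the segment $[0,\ell\mathbf e]$ we have $\varphi^+=\varphi^-+\eta$, so the plus trajectory receives an extra push at every step it spends there.

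For $z\in E$, the triangle inequality gives $\|(\ell,2z_\perp)\|<Y$. Hence $2^q\|z_\perp\|^q<Y^q-\ell^q\le qY^q/S$, and

$$E\subset\{z:\ |z_{(1)}-\ell/2|<Y/2,\ \ \|z_\perp\|<YS^{-1/q}\}.\tag{7}$$

**Lemma 2.** *For every $k\ge1$ and $s>0$ there is $S\ge1$ such that, with $Y=\min\{1,sS^{1/k}\}$, the two returns from the origin differ by at least $c_1W_k(s)$. The constant $c_1>0$ is absolute.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* We use that $W_k(s/2)\ge W_k(s)/2$.

(iii) Take $k=q$ and $s=h/2$. By (7), every state is within $h/2$ of $\mathcal X\setminus E$. A finite $h/2$-net of $\mathcal X\setminus E$ gives a batch with $\mathrm{rad}\le h$ that is common to both MDPs. On one of them, the expected error is at least half the gap between the returns.

(ii) Take $k=p$. Since $(d-1)/q=d/p$, the inclusion (7) gives $\operatorname{vol}(E)\le2^{d-1}(YS^{-1/p})^d\le2^{d-1}s^d$. So a uniform sample falls in $E$ with probability at most $s^d/2$. For $s=n^{-1/d}$, the two batches coincide with probability at least $1/2$. The larger of the two risks is then at least a quarter of the gap.

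(i) Take $k=p$ and $s^d=\log n/(2dn)$, so that $s\ge\frac12(\log n/n)^{1/d}$. The radius in (7) is at most $s$. Translating the construction and its initial state along the second coordinate gives $\lfloor1/s\rfloor$ disjoint holes. Each is empty with probability at least $(1-s^d/2)^n\ge n^{-1/(2d)}$.

Disjointness makes these events pairwise nonpositively correlated. The number of empty holes thus has variance at most its mean, and its mean tends to infinity. By Chebyshev's inequality, some hole is empty with probability tending to one. ∎

Part (ii) also applies to episodes that share their initial distribution with the evaluation policy. Add an action that resets to the origin with zero reward, and let the initial distribution be uniform. The behavior policy plays the original action once and then resets forever. The evaluation policy resets once and then plays the original action forever. With horizon $T+1$, the lower bound holds with an extra factor $\gamma$.

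## 6 Discussion

We have determined how errors must compound when a deterministic Lipschitz system is evaluated from a batch and a parametric model. The answer depends on the smoothness of the norm and on whether the batch is arbitrary or random. This gives a quantitative account of one effect of the choice of metric, a question raised by Gottesman et al. (2019).

The gain is a power of the effective horizon $H$, so it is largest when $L$ is near one. For fixed $L\ne1$ it stays bounded as $T$ grows, and Theorem 3 shows that the exponential growth for $L>1$ cannot be avoided. Our rates use the convexity of $\mathcal X$, which (1) does not, because they need data between the true and simulated states. We do not know whether the factor $(\log2H)^{1/d}$ in Theorem 2(ii) is necessary. For stochastic transitions we prove only the bias bound of Appendix D.

## Appendix A: Proof of the Lower Bound in Theorem 1

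We build two MDPs whose trajectories pass through one hole per step, at opposite foci. All actions behave identically. Fix $0<h'<h$. Compute $b_t$ and $B'$ from (4) and (5) with $h'$ in place of $h$, and let $\psi_t=\Psi(b_t,h')$. Then $\max(b_t,h')\le\psi_t\le h'\Lambda_1(t)$.

**Placing the holes.** Write $\mathbb B(x,\rho)$ for a closed ball. After a translation, $\mathbb B(0,2R)\subset\mathcal X$ for some $R>0$. Set

$$\theta=\min(1,L)/4,\qquad R_t=\theta^tR,\qquad h_0=R_T/(8\Lambda_1(T)).$$

Choose centers $c_t$ with $\|c_t\|=R_t$. The balls $\mathbb B(c_t,R_t/2)$ are disjoint and lie in $\mathcal X$. For $h\le h_0$ and $t\le T$, we have $2\psi_t\le R_t/4$.

Choose a unit vector $u_t$ and a vector $v_t$ with $\|v_t\|\le h'$ such that $(b_tu_t,v_t)$ attains $\Psi(b_t,h')$. Put

$$x_t^\pm=c_t\pm b_tu_t,\qquad E_t=\{z:\|z-x_t^+\|+\|z-x_t^-\|<2\psi_t\}\subset\mathbb B(c_t,\psi_t).$$

**The batch.** The set $E_t$ is convex and symmetric about $c_t$. If it contained a closed ball of radius $h'$, it would therefore contain $\mathbb B(c_t,h')$. This is impossible because $c_t+v_t\notin E_t$.

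So each point of $E_t$ is within $h'$ of a point of $\mathbb B(c_t,2\psi_t)\setminus E_t$. Such a point lies in $\mathcal X$ and in no other hole. Let every $Z_a$ be a finite $(h-h')$-net of $\mathcal X\setminus\bigcup_tE_t$. Then $\mathrm{rad}\le h$.

**Functions on one hole.** For $\alpha\in[b_t,\psi_t]$, let $U(z)=\alpha-\|z-x_t^+\|$ and $V(z)=\|z-x_t^-\|-\alpha$. Define the 1-Lipschitz functions

$$\phi^+_{t,\alpha}=\max\{U,\min(V,0)\},\qquad\phi^-_{t,\alpha}=\min\{V,\max(U,0)\}.$$

Where $U\le V$, both equal the median of $U,0,V$. Where $U\ge V$, they equal $U$ and $V$ respectively. It follows that:

1. $\phi^+_{t,\alpha}-\phi^-_{t,\alpha}=(U-V)_+\le2(\alpha-b_t)$, and this difference vanishes outside $E_t$.
2. $\phi^\pm_{t,\alpha}(x_t^\pm)=\pm\alpha$, since $U\ge V$ at both foci.
3. $|\phi^\pm_{t,\alpha}|\le\alpha$, and both vanish when $\|z-c_t\|\ge2\psi_t$, since then $U\le0\le V$.

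**The MDPs.** Let $\alpha_t=b_{t+1}/L=\min\{b_t+\varepsilon/L,\psi_t\}$ and $\alpha'_t=\min\{b_t+\varepsilon_r/L_r,\psi_t\}$. Let $\chi_t(z)=\min\{1,(2-4\|z-c_t\|/R_t)_+\}$. Define

$$f^\pm=\sum_{t<T}\big(\chi_t\,c_{t+1}+L\phi^\pm_{t,\alpha_t}u_{t+1}\big),\qquad r^\pm=L_r\sum_{t\le T}\phi^\pm_{t,\alpha'_t}.$$

For $t<T$, on $\mathbb B(c_t,R_t/4)$ we have $f^\pm=c_{t+1}+L\phi^\pm_{t,\alpha_t}u_{t+1}$. On the shell out to radius $R_t/2$ we have $f^\pm=\chi_tc_{t+1}$, whose Lipschitz constant is at most $4\theta\le L$. Elsewhere $f^\pm=0$.

These pieces agree on their boundaries and $\mathcal X$ is convex, so $f^\pm$ is $L$-Lipschitz. Its values lie in $\mathbb B(0,2R)\subset\mathcal X$ by property 3. Likewise $r^\pm$ is $L_r$-Lipschitz.

By property 1, the two MDPs produce the same batch. Both are admissible for the parametric model $\bar f=(f^++f^-)/2$, $\bar r=(r^++r^-)/2$. By property 2, their trajectories from $c_0$ are $(x_t^\pm)$ and their returns are $\pm B'$. Every estimator thus has expected error at least $B'$ on one of them. Letting $h'\uparrow h$ gives $B'\to B$. ∎

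## Appendix B: Proof of Theorem 2

Write $\delta\oplus s=(\delta^p+s^p)^{1/p}$. This is nondecreasing and 1-Lipschitz in $\delta$. The constants $c,C$ may change from line to line, and depend only on the quantities listed in the theorem.

**Lemma 3.** *For all $x,y\in\mathcal X$, $a\in\mathcal A$ and $s>0$,*

$$\mathbb P\big(\Delta_a(x,y)>\|x-y\|\oplus s\big)\le2e^{-cns^d}.$$

*Proof.* The event is empty for $s\ge2D$. The range $D<s<2D$ follows from the case $s=D$ by changing $c$. So let $s\le D$ and $\delta=\|x-y\|$. By Assumption 2, it suffices to show that

$$F=\{z\in\mathcal X:\|x-z\|+\|z-y\|\le\delta\oplus s\}$$

has volume at least $cs^d$. The mean value theorem gives

$$\delta\oplus s-\delta\ge\frac{s^p}{2p\max(\delta,s)^{p-1}}.\tag{8}$$

If $\delta\le s$, then $F$ contains every state within $s/(4p)$ of $x$. In particular it contains $(1-\theta)x+\theta\mathcal X$ for $\theta=s/(4pD)$, and this set has volume $cs^d$.

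If $\delta>s$, put

$$\rho=\frac{\delta\,(s/\delta)^{d/(d-1)}}{16Kp},\qquad\theta=\rho/D\le1/2,$$

and let $J$ be the middle half of the segment $[x,y]$. Each point of $(1-\theta)J+\theta\mathcal X\subset\mathcal X$ has the form $z=m+v$ with $m\in J$ and $\|v\|\le\rho$. Both points $m\pm(x-y)/4$ lie on the segment. Passing through them and using Assumption 1,

$$\|x-z\|+\|z-y\|\le\frac\delta2+2\Psi(\delta/4,\rho)\le\delta+8K\rho^q\delta^{1-q}\le\delta+\frac{s^p}{2p\,\delta^{p-1}}.$$

By (8), $z\in F$. Since $\mathcal X$ contains a Euclidean ball, $(1-\theta)J+\theta\mathcal X$ contains a Euclidean cylinder of length $c\delta$ and radius $c\rho$. Its volume is at least $c\delta\rho^{d-1}=cs^d$. ∎

**Proof of (i).** Let $s=(C_1\log n/n)^{1/d}$ with $C_1$ large. We claim that, with probability at least $1-1/n$,

$$\Delta_a(x,y)\le\|x-y\|\oplus2s\qquad\text{for all }x,y,a.\tag{9}$$

This is automatic if $s\ge2D$. Otherwise take a $\tau$-net of $\mathcal X$ with $\tau=s^p/(4p(5D)^{p-1})$ and at most $Cn^p$ points. By Lemma 3 and a union bound, $\Delta_a(x,y)\le\|x-y\|\oplus s$ holds for all net points and actions, except with probability $Cn^{2p-cC_1}\le1/n$.

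Both sides are 1-Lipschitz in $x$ and in $y$, so the inequality extends to all pairs with an additive $4\tau$. For $\delta\le D$, the mean value theorem gives $\delta\oplus2s-\delta\oplus s\ge4\tau$. This proves (9).

Lemma 1 and (9) give $\Delta_0\le2s$ and $\Delta_{t+1}^p\le L^p\Delta_t^p+(2s)^p$. Hence $\Delta_t\le2s\Lambda_p(t)$. Also $\Delta_t\le2D$. Summing the reward errors $L_r\Delta_t$ completes the proof. ∎

**Proof of (ii).** The true states are now deterministic, so we need uniformity only in the simulated state. Fix $x$ and $a$, and let $\sigma(x,a)$ be the least $s\ge0$ such that

$$\Delta_a(x,y)\le\|x-y\|\oplus s+3s/H\qquad\text{for all }y\in\mathcal X.\tag{10}$$

Given $s>0$, put $w=sH^{1/(p-1)}$. Take an $(s/H)$-net of $\mathcal X\cap\mathbb B(x,w)$ with at most $CH^C$ points. Suppose $\Delta_a(x,y)\le\|x-y\|\oplus s$ at every net point $y$. Then (10) holds on $\mathcal X\cap\mathbb B(x,w)$ with $2s/H$ in place of $3s/H$.

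For $y$ outside this ball, let $y'$ be the point of $[x,y]$ at distance $w$ from $x$. Since $w\oplus s-w\le s^pw^{1-p}=s/H$,

$$\Delta_a(x,y)\le\Delta_a(x,y')+\|x-y\|-w\le\|x-y\|+3s/H.$$

So (10) holds everywhere. Lemma 3 now gives $\mathbb P(\sigma(x,a)>s)\le CH^Ce^{-cns^d}$. Integrating this tail,

$$\big(\mathbb E\,\sigma(x,a)^p\big)^{1/p}\le Cs_n,\qquad s_n=(\log(2H)/n)^{1/d}.$$

Let $\sigma_t=\sigma(x_t,a_t)$. By Lemma 1, (10) and induction,

$$\Delta_t\le\Big(\sum_{j\le t}L^{p(t-j)}\sigma_j^p\Big)^{1/p}+\frac3H\sum_{j\le t}L^{t-j}\sigma_j.$$

By Jensen's inequality, the first term has mean at most $Cs_n\Lambda_p(t)$. So does the second, because $\Lambda_1(t)\le H\max_{j\le t}L^j\le H\Lambda_p(t)$. Together with $\Delta_t\le2D$, this gives $\mathbb E\Delta_t\le C\min\{1,s_n\Lambda_p(t)\}$. Summing the reward errors completes the proof. ∎

## Appendix C: Proof of Lemma 2

Let $\bar L=\max(L,1)$. With the convention $1/0=\infty$, set

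$$M=\min\Big\{T+1,\ \Big\lfloor\frac1{1-\gamma}\Big\rfloor,\ \Big\lfloor\frac1{1-1/\bar L}\Big\rfloor\Big\},\qquad m=M-1,\qquad S=\Lambda_1(m).$$

Then $\gamma^m\ge1/e$ and $\bar L^m\le e$. Let $y_t$ be the value of $\varphi^+$ at time $t$ of the plus trajectory. Put $\Gamma=\sum_{t\le T}\gamma^ty_t$ and $G_t=\min\{1,s\Lambda_k(t)\}$. The gap between the returns is $L_r\Gamma$, so we must bound $\sum_{t\le T}\gamma^tG_t$ by an absolute multiple of $\Gamma$.

**Times $t\le m$.** By induction, the state at time $t$ is $\eta(\Lambda_1(t)-1)\mathbf e\in[0,\ell\mathbf e]$, and

$$y_t=Y\,\frac{\Lambda_1(t)}{\Lambda_1(m)}\ge\frac{Y(t+1)}{eM}.$$

For $L\le1$, the inequality holds because the averages of $L^j$ are nonincreasing. For $L>1$, it holds because $1\le L^j\le e$ for $j\le m$. Hence $\Gamma\ge YM/(2e^2)$.

Also $\Lambda_k(m)\le eS^{1/k}$, so $G_m\le eY$ and $\sum_{t\le m}\gamma^tG_t\le eYM$. If $M=T+1$ we are done, so assume $M\le T$.

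**Times $t>m$, when $L>1$ and $1-1/L\ge(1-\gamma)/2$.** The definition of $M$ gives $(1-1/L)^{-1}\le4M\le4S$. Thus

$$\Lambda_k(t)\le L^t(1-1/L)^{-1/k}\le4eL^{t-m}S^{1/k}.$$

Since $y_{t+1}\ge\min\{1,Ly_t\}$ and $y_m=Y$, we have $y_t\ge\min\{1,L^{t-m}Y\}\ge G_t/(4e)$. These times contribute at most $4e\Gamma$.

**Times $t>m$, otherwise.** Now $M=\lfloor1/(1-\gamma)\rfloor$ and $\gamma\bar L\le2\gamma/(1+\gamma)$. Hence $1-\gamma\bar L\ge(1-\gamma)/2\ge1/(4M)$. Moreover,

$$\Lambda_k(t)\le\bar L^t\,\frac{t+1}M\,\Lambda_k(m).$$

For $L\le1$ this again follows from nonincreasing averages. For $L>1$ it follows from $\Lambda_k(t)^k\le L^{kt}(t+1)$ and $\Lambda_k(m)^k\ge M$. Therefore

$$\sum_{m<t\le T}\gamma^tG_t\le\frac{G_m}M\sum_{t\ge0}(t+1)(\gamma\bar L)^t\le16eYM.$$

In all cases, $\sum_{t\le T}\gamma^tG_t\le17eYM+4e\Gamma\le(34e^3+4e)\Gamma$. ∎

## Appendix D: Stochastic Transitions

Let the norm be Euclidean, and let transitions and rewards depend on i.i.d. noise $w$, with

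$$\mathbb E\|f(x,a,w)-f(y,a,w)\|^2\le L^2\|x-y\|^2,\qquad\mathbb E|r(x,a,w)-r(y,a,w)|\le L_r\|x-y\|.$$

Suppose the pairs $(z_i,a^i)$ are fixed and their noises $w_i$ are independent. Suppose also that every state has at least $T+1$ observations of each action within distance $h$.

At step $t$, compute $\lambda$ in (6) from the observations not yet used, which still have covering radius at most $h$. Draw $i_t\sim\lambda$ and replay that transition.

**Proposition 2.** *For every initial state and action sequence,*

$$|\mathbb Eg_T-\mathbb E\hat g_T|\le L_rh\sum_{t=0}^T\gamma^t\Lambda_2(t).$$

*Proof.* We use the coupling of Fonteneau et al. (2010), whose nearest-neighbor rule gives $\Lambda_1$ in place of $\Lambda_2$. The choice of $i_t$ does not depend on unused noises, so the $w_{i_t}$ are i.i.d. Drive the true system with them.

Conditioning on the past and applying (6) gives $\mathbb E\|x_t-z_{i_t}\|^2\le\mathbb E\delta_t^2+h^2$. The Lipschitz condition gives $\mathbb E\delta_{t+1}^2\le L^2\,\mathbb E\|x_t-z_{i_t}\|^2$. By induction, $\mathbb E\|x_t-z_{i_t}\|^2\le h^2\Lambda_2(t)^2$. The expected reward error at time $t$ is thus at most $L_rh\Lambda_2(t)$, and summing over $t$ proves the claim. ∎
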